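\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\Mon}{\operatorname{Mon}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\II}{\operatorname{II}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\si}{\sigma}
\newcommand{\na}{\nabla}
\newcommand{\pd}{\partial}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\SK}{\mathcal{K}}
\newcommand{\ST}{\mathcal{T}}
\newcommand{\fe}{\mathfrak{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Minimal Distortion Diffeomorphisms between Closed Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
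\maketitle

\begin{abstract}
The deformation energy of a diffeomorphism $h:M\to N$ of closed Riemannian manifolds is the squared $L^2$ norm of its strain $h^*g_N-g_M$. Bihun, Chicone, and Harris left open whether this energy has a minimizer among all diffeomorphisms. For surfaces of every genus and an open dense set of pairs of metrics, we prove that a smooth minimizer exists once the target is dilated by a sufficiently large factor. No genericity is needed if the target has nonnegative curvature or has no stable simple closed geodesic. A lower bound on the size of the target is necessary. The main step is to show that minimizers of the limiting energy can degenerate only over stable simple closed geodesics.
\end{abstract}

\section{Introduction}
\subsection{Summary of Results}
Let $M$ and $N$ be diffeomorphic closed Riemannian surfaces. The \emph{deformation energy} of $h\in\Diff(M,N)$ is
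\begin{equation}\label{Phi}
\Phi(h)=\int_M\|h^*g_N-g_M\|^2\,\omega_M .
\end{equation}
We prove that $\Phi$ has a smooth global minimizer if the pair of metrics is generic and the target is sufficiently enlarged. The genus is arbitrary, and the surfaces need not be close in shape. If $N$ is a convex surface, the result holds for every metric on $M$. The same proof applies when the second fundamental forms are also compared.

The proof locates the only possible obstruction at large scale. A minimizer of the limiting problem is a smooth diffeomorphism, except that it may degenerate over stable simple closed geodesics of $N$. No torque is transmitted across such a geodesic, and this coincidence can be removed by a small change of the metrics.

\subsection{Background and Motivation}
A minimizer of $\Phi$ is a best substitute for an isometry. Bihun and Chicone \cite{BC} treated closed curves. A minimizer exists if $N$ is at least as long as $M$, and none exists if the ratio of the lengths is below $1/\sqrt3$. Bihun, Chicone, and Harris \cite{BCH} stated the general existence problem as open and predicted that global properties of the metrics would enter its solution. They found minimizers among holomorphic maps, and among time-one maps of vector fields whose Sobolev norm is at most a prescribed number $P$. They also asked whether a minimizer of the second kind can have norm less than $P$.

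The integrand in display~\eqref{Phi} is a Saint Venant--Kirchhoff energy. It is not polyconvex \cite{Raoult}, or even rank-one convex, and it stays bounded as the Jacobian tends to zero. For polyconvex substitutes, minimizers are known in Sobolev classes \cite{HN,IRS}. Shachar \cite{Shachar} studied when homotheties are optimal for a related energy.

Smooth minimizing diffeomorphisms of surfaces are known for the Dirichlet energy, by Jost and Schoen \cite{JS}, and for $L^p$ conformal distortion, by Martin and Yao \cite{MY}. Injectivity theorems for $p$-harmonic maps appear in \cite{IKO,AJK}. Our limiting functional is the symphonic energy of Nakauchi and Takenaka \cite{NT}, which is also the case $p=4$ of the Schatten energy of Daskalopoulos and Uhlenbeck \cite{DU}. Unlike the $p$-harmonic energy, it loses ellipticity wherever the Jacobian vanishes.

We borrow local replacement from \cite{JS}, the use of monotone maps from \cite{IO}, the Rad\'o--Kneser argument (see \cite{AN}), uniqueness in small balls from \cite{JK}, and the propagation of zeros from \cite{Bony}. Differential inequalities for Jacobian-like quantities go back, in the nonlinear setting, to \cite{IKO}. The main new ingredients are inequality~\eqref{riccati}, the exclusion of nonclosed geodesics in section~\ref{sec:degenerate}, and the torque argument in section~\ref{sec:generic}.

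\subsection{Mathematical Preliminaries, Definitions, and Results}
Surfaces are smooth, closed, connected, and orientable. Spaces of metrics carry the $C^\infty$ topology. The Gaussian curvatures are $K_M$ and $K_N$, and $RN$ denotes $(N,R^2g_N)$. A closed geodesic with arc length $s$ is \emph{stable} if the least periodic eigenvalue $\lambda_1$ of $-\pd_s^2-K_N$ along it is nonnegative. For surfaces in $\R^3$ and a fixed weight $\mu\ge0$, we also consider
\[
\Lambda(h)=\Phi(h)+\mu\int_M\|h^*\II_N-\II_M\|^2\,\omega_M .
\]

\begin{definition}
Fix a nonempty union $\SD$ of homotopy classes in $\Diff(M,N)$, for example $\SD=\Diff(M,N)$. A continuous surjection is \emph{monotone} if its fibers are connected. Let $\Mon$ be the set of monotone maps in $W^{1,4}(M,N)$ that are homotopic to an element of $\SD$.
\end{definition}

\begin{theorem}\label{main}
There is an open dense set $\mathcal O$ of pairs of metrics with the following property. Suppose that
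\begin{itemize}
\item[(i)] $(g_M,g_N)\in\mathcal O$, or
\item[(ii)] $K_N\ge0$, or
\item[(iii)] $N$ has no stable simple closed geodesic.
\end{itemize}
Then, for all sufficiently large $R$, the functional $\Phi$ for maps $M\to RN$ attains its minimum on $\Mon$, and every minimizer is a $C^\infty$ diffeomorphism. In particular, $\Phi$ has a minimizer in $\SD$. For surfaces in $\R^3$, the same is true of $\Lambda$.
\end{theorem}

Some condition on $R$ is necessary. At a minimizing diffeomorphism, the Legendre--Hadamard condition makes the second derivative of $(\si^2-1)^2$ nonnegative at each singular value $\si$. Thus $\si^2\ge1/3$, as for curves in \cite{BC}. So $\Phi$ has no minimizer in $\SD$ if the area of the target is less than one third of the area of $M$.

\begin{corollary}\label{interior}
Let $M,N\subset\R^3$ be isotopic, and let $\SD$ consist of the classes realized by isotopies. Assume one of (i)--(iii), for example that $N$ is convex. For large $R$, there is a smooth time-dependent vector field whose time-one map minimizes $\Lambda$ among all time-one maps that carry $M$ to $RN$. Hence the bending energy of \cite{BCH} has a minimizer of norm less than $P$ for every large $P$.
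\end{corollary}

Write $G_v=v^*g_N$. As $R\to\infty$, the functional $R^{-4}\Phi$ tends to
\[
\Psi(v)=\int_M\|G_v\|^2\,\omega_M .
\]
Monotone maps between closed surfaces are preserved by uniform limits, and their preimages of connected sets are connected (see \cite{Whyburn,IO}). A sequence in $\Mon$ on which $\Psi$ is bounded therefore has a subsequence converging uniformly, and weakly in $W^{1,4}$, to an element of $\Mon$. The integrand of $\Psi$ is convex in $dv$, so $\Psi$ has minimizers in $\Mon$.

\begin{theorem}\label{structure}
Let the metrics be arbitrary, and let $u$ minimize $\Psi$ in $\Mon$. The set $\Gamma$ of critical values of the $C^1$ map $u$ is a compact null set. It is a union of pairwise disjoint stable simple closed geodesics of bounded length, and $u$ is a smooth diffeomorphism over $N\setminus\Gamma$. If $K_N\ge0$, then $\Gamma$ is empty.
\end{theorem}

The letters $c$ and $C$ denote positive constants that may change from line to line. We identify $2$-forms on $M$ with functions and usually omit $\omega_M$.

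\section{Minimizers of the Limiting Functional}

Let $\si_1\ge\si_2\ge0$ be the singular values of $dv$, and put $t=\si_2/\si_1$ and $J=\si_1\si_2$. For $0\le\ep\le1$, define
\[
p(\si)=\ep\si+\frac{\si^3}{1+\ep\si^2},\qquad w(\si)=4\int_0^\si p,\qquad
\Psi_\ep(v)=\int w(\si_1)+w(\si_2).
\]
Then $\Psi_0=\Psi$ and $\si^2-1\le w\le2\si^2+\si^4$. For $\ep>0$, the integrand is smooth and uniformly convex in $dv$, with bounded Hessian. The Euler--Lagrange equation is
\begin{equation}\label{EL}
\div(dv\circ S)=0,\qquad S=\ep I+G_v(I+\ep G_v)^{-1}.
\end{equation}
For a function $\phi$ on $N$, it gives
\begin{equation}\label{chain}
\div\big(S\na(\phi\circ v)\big)=\langle S,v^*\na^2\phi\rangle .
\end{equation}

Orient $M$ so that the map under consideration preserves orientation. Where $t<1$, there are positive orthonormal frames $e_i$ and $f_i$, unique up to a common sign, with $dv(e_i)=\si_if_i$. Let $\al=\langle\na e_1,e_2\rangle$ and $\be=\langle\na f_1,f_2\rangle$, so that $d\al=-K_M$ and $d\be=-K_NJ$. Write $\pd_i$ for the derivative along $e_i$, and put $\al_i=\al(e_i)$, $\be_i=\be(e_i)$, $p_i=p(\si_i)$, and $\tau=p_2/p_1$. For a smooth solution with $0<t<1$,
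\begin{equation}\label{frames}
\begin{aligned}
\pd_1\log\si_2&=\be_2/t-\al_2,&\qquad \pd_2\log\si_1&=\al_1-t\be_1,\\
\pd_1\log p_1&=\tau\be_2-\al_2,& \pd_2\log p_2&=\al_1-\be_1/\tau .
\end{aligned}
\end{equation}
The first line expresses the symmetry of $\na dv$, and the second is equation~\eqref{EL}.

Embed $N$ isometrically in a Euclidean space, with second fundamental form $A$. Suppose that $u$ is a weak solution of \eqref{EL} with $\ep=0$. Let $G=G_u$, $\xi=v-u$, and $|d\xi|_G^2=\sum\si_i^2|\pd_i\xi|^2$, using the singular values and frames of $u$. Expanding the square and using the equation gives
\begin{equation}\label{expand}
\Psi(v)-\Psi(u)=\int\|G_v-G\|^2+2|d\xi|_G^2-4\sum_i\si_i^4\langle A(f_i,f_i),\xi\rangle .
\end{equation}
The last term is $O(|du|_G^2|\xi|^2)$, because the normal part of $\xi$ is $O(|\xi|^2)$.

\begin{proposition}\label{regular}
Let $u$ minimize $\Psi$ in $\Mon$.
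\begin{itemize}
\item[(i)] The map $u$ is a $C^1$ weak solution of \eqref{EL} with $\ep=0$, and $\si_1>0$.
\item[(ii)] Let $Z=\{t=0\}$ and $\Gamma=u(Z)$. Then $\Gamma$ is null, $Z=u^{-1}(\Gamma)$, and $u:M\setminus Z\to N\setminus\Gamma$ is a smooth diffeomorphism.
\item[(iii)] The quantities $\na\si_1$, $\pd_1\log t$, $\pd_2t$, and $\al$ are square integrable on $\{0<t<1/2\}$. Near $Z$, the field $f_1$ is locally in $W^{1,2}$, and $\be=0$ almost everywhere on $Z$.
\item[(iv)] If $\zeta$ is a section of $u^*TN$ over $M\setminus Z$ with $\zeta$ and $\na\zeta$ bounded, then
\begin{equation}\label{free}
\int_{M\setminus Z}\sum_i\si_i^3\langle\na_{e_i}\zeta,f_i\rangle=0 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Delta\subset\Delta'\subset N$ be concentric geodesic discs of small radii $r$ and $2r$, and let $U=u^{-1}(\Delta)$. Both $U$ and $M\setminus U$ are connected. For $\ep>0$, let $v=v_\ep$ minimize $\Psi_\ep$ among maps $U\to\overline{\Delta'}$ that lie, in coordinates, in $u+W_0^{1,2}(U)$. Extend $v$ by $u$. The Dirichlet energies of these maps are uniformly bounded.

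\emph{Step 1: continuity.} The radial retraction onto a small closed geodesic disc strictly shortens vectors at nearby points outside the disc. Comparing $v$ with its retraction gives $v(U)\subset\overline\Delta$.

By the Courant--Lebesgue lemma, each $x\in\overline U$ is the center of a small disc $D$ such that $v$ has small oscillation on $\pd D$. The radius is bounded below independently of $x$ and $\ep$. Either $\overline D\subset U$, or $\pd D$ meets $M\setminus U$, where $v=u$. Retract $v|_D$ onto a small disc containing $v(\pd D)$ and, in the second case, also $u(D)$. The result is admissible, so $v(D)$ lies in that small disc. Thus the maps $v_\ep$ are equicontinuous on $M$.

In two dimensions, continuous local minimizers of smooth uniformly convex integrands with natural quadratic growth are smooth \cite[\S\S1.10--1.11]{Morrey}. Hence $v$ is smooth in $U$. It is homotopic to $u$, and so it is onto. The strong maximum principle, applied to \eqref{chain} with $\phi$ the squared distance from the center of $\Delta$, now gives $v(U)=\Delta$.

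\emph{Step 2: $v:U\to\Delta$ is a diffeomorphism.} Suppose that $dv(x_0)$ is singular. Choose a geodesic through $v(x_0)$ whose tangent line contains the range of $dv(x_0)$. Let $\phi$ be the polar angle, measured from this geodesic, about a nearby point of it outside $\overline{\Delta'}$. The level curves of $\phi$ are geodesics, so $\na^2\phi$ is the symmetric product of $d\phi$ with a smooth $1$-form. By \eqref{chain}, $F=\phi\circ v$ solves a linear elliptic equation on $U$ with no term of order zero. It is nonconstant, and $F$ and $dF$ vanish at $x_0$. By the Hartman--Wintner theorem \cite{HW}, at least four sectors on which $F$ has alternating signs meet at $x_0$.

The sets $O^\pm=\{x\in u^{-1}(\Delta'):\pm F>0\}$ are connected. Indeed, $O^\pm\setminus U$ is the preimage under $u$ of a half annulus, and by the maximum principle every component of $O^\pm$ meets it. Hence there are loops in $O^+\cup\{x_0\}$ and $O^-\cup\{x_0\}$ that cross exactly once. Both are null-homotopic, since the homotopy equivalence $v$ maps them into $\Delta'$. This is impossible.

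So $v:U\to\Delta$ is a proper local diffeomorphism, and therefore a diffeomorphism. In particular, $v$ is monotone on $M$.

\emph{Step 3: the limit is $u$.} Along a sequence $\ep\to0$, the maps $v_\ep$ converge uniformly to a monotone map, which we now call $v$. By lemma~\ref{compact}, they converge in $C^1_{\rm loc}(U)$. Thus $v$ solves \eqref{EL} in $U$ with $\ep=0$. Fatou's lemma gives $\Psi(v)\le\Psi(u)$, so $v\in\Mon$ and $\Psi(v)=\Psi(u)$.

Put $\xi=u-v$. Test \eqref{chain} with $|\xi|^2$, taking $\phi$ to be the squared distance from the center of $\Delta$. This gives
\[
\int|dv|_{G_v}^2|\xi|^2\le16r^2\int|d\xi|_{G_v}^2 .
\]
For small $r$, identity~\eqref{expand} on $U$, with the two maps exchanged, forces $G_u=G_v$ and $|d\xi|_{G_v}=0$. So $du=dv$ on the range of $G_v$, and both vanish on its kernel. Hence $u=v$.

\emph{Step 4: conclusions.} Lemma~\ref{compact} gives (i), (iii), and smoothness off $Z$. A regular point is isolated in its connected fiber and so is the whole fiber. Together with Sard's theorem, this gives (ii).

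Let $\chi$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Test the equation with $\chi(t/\eta)\zeta$. The term containing $\chi'$ is at most $C\int_{\{\eta<t<2\eta\}}(|\pd_1\log t|+|\pd_2t|)$. It tends to zero with $\eta$ by (iii), which proves (iv).
\end{proof}

\section{The Degenerate Set of a Minimizer}\label{sec:degenerate}

This section contains the proof of theorem~\ref{structure}. We fix a minimizer $u$. Here $\tau=t^3$ and $c\le\si_1\le C$. We work on $\Omega=\{0<t<t_0\}$, with $t_0$ small.

\subsection{A Riccati Inequality}

\begin{lemma}
On $\Omega$ there are a smooth function $\rho$ and a tensor $B=\operatorname{diag}(B_1,B_2)$ in the frame $e_1,e_2$, with $e^\rho$, $B_1$, $B_2$ equal to $t/\si_1^2$, $\si_1^2$, $3\si_2^2$ up to factors $1+O(t^2)$, such that
\begin{equation}\label{riccati}
\div(B\na\rho)\le-K_N\si_1^4-B_1(\pd_1\rho)^2+Ct^2(1+|\na\rho|_B^2)-t^4|\al|^2 .
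\end{equation}
Here $|V|_B^2=\langle BV,V\rangle$. Moreover, $H=1+|\na\rho|_B+t|\al|$ is in $L^2(\Omega)$, and
\begin{equation}\label{beta}
|\be_1|\le Ct^2H,\qquad|\be_2|\le CtH .
\end{equation}
\end{lemma}

\begin{proof}
By the implicit function theorem, the equation
\[
(3-m)(1-3mt^4)+t^2(3m-1)(3-mt^4)=0
\]
has a solution $m=3+24t^2+\cdots$ that is analytic in $t^2$. Put
\[
\theta=\frac{t(3-m)}{3-mt^4}=-\frac{t^3(3m-1)}{1-3mt^4}=-8t^3+O(t^5).
\]
Equations~\eqref{frames} give
\begin{align*}
\pd_1\log\si_2-m\,\pd_1\log\si_1&=\frac{3-mt^4}{3t}(\be_2-\theta\al_2),\\
\pd_2\log\si_2-m\,\pd_2\log\si_1&=-\frac{1-3mt^4}{3t^3}(\be_1-\theta\al_1).
\end{align*}
Define $\rho=\log(t/\si_1^2)+O(t^2)$ by $d\rho=\frac2{m-1}d\log t-2\,d\log\si_1$. The two equations then read
\[
\be_2-\theta\al_2=e^\rho B_1\pd_1\rho,\qquad \be_1-\theta\al_1=-e^\rho B_2\pd_2\rho,
\]
with $B_1$ and $B_2$ as stated. This proves \eqref{beta}, and $H\in L^2$ by proposition~\ref{regular}(iii). It also gives
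\[
\div(e^\rho B\na\rho)=d(\be-\theta\al)=-K_NJ+\theta K_M-d\theta\wedge\al .
\]

We have $-d\theta=24t^3(1+O(t^2))(d\rho+2\,d\log\si_1)$. Substituting $d\log\si_1$ from \eqref{frames}, we obtain
\[
-e^{-\rho}d\theta\wedge\al=24\si_2^2\big(\al_2\pd_1\rho-\al_1\pd_2\rho-\tfrac23\al_2^2-2\al_1^2\big),
\]
up to a factor $1+O(t^2)$ in each of the four terms. Adding $t^4|\al|^2$ preserves this form. Maximizing over $\al_1$ and $\al_2$ then gives the bound
\[
(1+Ct^2)\si_2^2\big(9(\pd_1\rho)^2+3(\pd_2\rho)^2\big)\le B_2(\pd_2\rho)^2+Ct^2|\na\rho|_B^2 .
\]
Since $\div(B\na\rho)=e^{-\rho}\div(e^\rho B\na\rho)-|\na\rho|_B^2$, inequality~\eqref{riccati} follows.
\end{proof}

\subsection{A Maximum Principle}

Let $X$ be the generator of the geodesic flow on the unit tangent bundle $SN$, and let
\[
\widetilde\Gamma=\{(u(x),\pm f_1(x)):x\in\pd Z\}\subset SN .
\]

\begin{lemma}\label{maxprinc}
Let $\psi\in C^\infty(SN)$ be invariant under reversal of direction. If $X^2\psi+K_N\psi\ge0$ on a neighborhood of $\widetilde\Gamma\cap\{\psi\ge0\}$, then $\psi\le0$ on $\widetilde\Gamma$.
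\end{lemma}

\begin{proof}
We evaluate functions on $SN$ at $(u,f_1)$. By \eqref{beta},
\[
\na\psi=\si_1(X\psi)e_1+E,\qquad|E|_B\le Ct^2H .
\]
If $\psi$ is a function on $N$, then $|E|_B\le Ct^2$. On $\Omega\cap\{\psi>0\}$, put
\[
z=\log\psi-\rho,\quad W=\si_1(X\psi)e_1-\psi\na\rho,\quad Y=\si_1^3(X\psi)e_1-\psi B\na\rho .
\]
Then $\psi\na z=W+E$ and $Y=BW+O(t^2)e_1$, so
\begin{equation}\label{coercive}
\langle\na z,\psi Y\rangle\ge\tfrac14\big(|W|_B^2+\psi^2|\na z|_B^2\big)-C(t^4+|E|_B^2).
\end{equation}
Equations~\eqref{frames} give $\div(\si_1^3e_1)=\si_2^3\be_2$. With \eqref{riccati} and \eqref{beta}, this yields
\begin{align*}
\div Y\ge{}&\si_1^4(X^2\psi+K_N\psi)-B_1W_1\pd_1\rho+\psi t^4|\al|^2\\
&-Ct^2H-|E|_B|\na\rho|_B-C\psi t^2|\na\rho|_B^2 .
\end{align*}

On $\{z>L\}$ we have $t\le Ce^{-L}\psi$. So the first term on the right is nonnegative there when $L$ is large. Multiply by $\psi$ and add $\langle\na\psi,Y\rangle$. The leading terms combine to $B_1W_1^2\ge0$. For the others, use $\psi|\na\rho|_B\le C+|W|_B$ and $C\psi t^3|\al|\le\psi^2t^4|\al|^2+C't^2$. On $\{z>L\}$ we get
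\begin{equation}\label{divY}
\div(\psi Y)\ge-C\big(t^2+t^2|W|_B^2+t^{-2}|E|_B^2\big).
\end{equation}

Test \eqref{divY} with $\chi(t/\eta)\,(\min(e^{2z},n)-e^{2L})_+$, where $\chi$ is the cutoff used for \eqref{free}. The term containing $\chi'$ is at most $C_n\int_{\{\eta<t<2\eta\}}|\na\log t|_BH$, which tends to zero with $\eta$. Let $\eta\to0$ and then $n\to\infty$. By \eqref{coercive},
\begin{equation}\label{cacc}
\int_{\{z>L\}}e^{2z}\big(|W|_B^2+\psi^2|\na z|_B^2\big)\le C\int_{\{z>L\}}e^{2z}\big(t^2+t^2|W|_B^2+t^{-2}|E|_B^2\big).
\end{equation}
Since $e^{2z}$ is comparable to $\psi^2/t^2$, the right side is at most $C\int H^2<\infty$. The left side is at least $c\int_{\{z>L\}}\psi^4|\na z|^2$.

Suppose that $\psi>0$ at some $x_0\in\pd Z$. Extend the functions $\min((z-L)_+,n)$ by the value $n$ on $Z$. Near $x_0$, their gradients are bounded in $L^2$, and the functions are uniformly bounded on some open subset. They are therefore bounded in $W^{1,2}$. It follows that almost every small circle about $x_0$ misses $Z$.

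Let $D$ be the disc bounded by such a circle. Repeat the argument on $D$ with the new function $\psi=1+C_0\operatorname{dist}(\cdot,u(x_0))^2$. It satisfies $X^2\psi+K_N\psi>0$ when $C_0$ is large and $D$ is small. For large $L$, the set $\{z>L\}$ stays away from $\pd D$. Now $|E|_B\le Ct^2$, and the finite term containing $W$ on the right of \eqref{cacc} can be absorbed. Writing $a(L)$ for the area of $D\cap\{z>L\}$, we obtain $\int_D|\na(z-L)_+|^2\le Ca(L)$.

Sobolev's inequality gives $(L'-L)^4a(L')\le Ca(L)^2$ for $L'>L$. By Stampacchia's iteration, $z$ is bounded above on $D\setminus Z$. But $z\to\infty$ at $x_0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{structure}}

If $K_N\ge0$, lemma~\ref{maxprinc} with $\psi=1$ shows that $\pd Z$ is empty. Since $Z\ne M$, the set $Z$ is empty. We turn to the general case.

\emph{Step 1: $\Gamma$ is a geodesic lamination.} Bony's theorem \cite{Bony} states that a closed set is invariant under the flow of a smooth field $X$ if $X\phi(q)=0$ whenever a smooth function $\phi$ has a local maximum on the set at $q$. Suppose that this condition fails at $q\in\widetilde\Gamma$. After modifying $\phi$, we may assume that it is invariant under reversal, vanishes at $\pm q$, and is negative on the rest of $\widetilde\Gamma$. For large $n$ we have $X^2e^{n\phi}(q)>0$. Then $\psi=e^{n\phi}-1+\eta$, with $\eta>0$ small, contradicts lemma~\ref{maxprinc}. So $\widetilde\Gamma$ is invariant. It projects onto $\Gamma$, because $\Gamma$ is nowhere dense.

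For $y\in\Gamma$, the lines $\R f_1(x)$ with $u(x)=y$ form a connected set. In the interior of $Z$ we have $\si_2=0$ and $\be=0$, so $(u,f_1)$ locally takes values in one short orbit segment of $X$. The interior thus contributes only countably many lines at $y$. If there were more than one line at $y$, the closed set $\widetilde\Gamma$ would contain an interval of directions, and $\Gamma$ would contain a sector. This is impossible.

Hence $f_1$ descends to a continuous line field on $\Gamma$. The set $\Gamma$ is a union of disjoint simple complete geodesics tangent to this field, which we call leaves.

\emph{Step 2: boundary leaves are closed.} Take Fermi coordinates $(s,y)$ along a leaf $\gamma$, with $y>0$ on a chosen side. For a small fixed $r_0$, let
\[
b(s)=\min\big(r_0,\ \inf\{y>0:(s,y)\in\Gamma\}\big).
\]
Nearby leaves have nearby directions and do not cross. This gives the following fact, uniformly in $\gamma$ and $s_0$.
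\begin{itemize}
\item[(F)] If $b(s_0)$ is small, then $b$ is small on $[s_0-1,s_0+1]$, and its graph there is an arc of a leaf.
\end{itemize}
In particular, $b\equiv0$ or $b>0$ everywhere. In the second case we call $\gamma$ a boundary leaf. Boundary leaves are dense in $\Gamma$, since $\Gamma$ is nowhere dense.

Suppose that a boundary leaf is not closed. The strip $\{0<y<b(s)\}$ covers each point of $N\setminus\Gamma$ at most twice, because locally such a point is adjacent to at most two arcs of leaves. Hence $\int b\,ds<\infty$. By (F), $b(s)\to0$ as $s\to\infty$.

Restrict the strip to large $s$. Both of its sides then lie in $\Gamma$, and $ds(f_1)^2\ge1/2$ on it. Let $\Pi(s)\,ds$ be the image under $s$ of the measure $\sum\si_i^4\,ds(f_i)^2\,\omega_M$ over the strip. It is nonzero and has finite mass.

For a test function $\eta$, apply \eqref{free} to the field that equals $\eta(s)\na s$ on the strip and zero elsewhere, adding the contributions where the strip overlaps itself. Since $|\na^2s|\le Cy$, we obtain $|\int\eta'\Pi|\le C\int|\eta|\,b\,\Pi$. Thus $|\Pi'|\le Cb\,\Pi$. Because $b$ is integrable, Gronwall's inequality gives $\Pi\ge c>0$ on a half-line. This contradicts the finiteness of the mass.

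\emph{Step 3: all leaves are closed.} Suppose that the closed leaves have unbounded lengths. Choose $n$ of them, each at least twice as long as the preceding one. They cut $N$ into at least $n+1-\operatorname{genus}(N)$ pieces, so for large $n$ some piece has very small area. Apply (F) to the lamination formed by these $n$ leaves. The function $b$ is uniformly small along the boundary of this piece. The piece is therefore a thin annulus between two of the leaves, and their lengths have ratio close to $1$. This is a contradiction.

So the closed leaves have bounded lengths. They are dense in $\Gamma$, and hence every leaf is closed and obeys the same bound.

\emph{Step 4: all leaves are stable.} Suppose that $\lambda_1<0$ along a leaf $\gamma$. Then $\gamma$, extended periodically, has conjugate points, so every other geodesic close to it in $SN$ crosses it. Thus $\gamma$ is isolated in $\Gamma$. Let $\psi_0(s)>0$ be a first eigenfunction. Take $\psi=\psi_0(s)$ near $\gamma$ and $\psi=-1$ near $\Gamma\setminus\gamma$. Along $\gamma$, we have $X^2\psi+K_N\psi=-\lambda_1\psi_0>0$. This contradicts lemma~\ref{maxprinc}. \qed

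\section{Minimizers for Generic Metrics}\label{sec:generic}

\begin{definition}
The pair $(g_M,g_N)$ is \emph{regular} if every minimizer of $\Psi$ in $\Mon$ is a smooth diffeomorphism.
\end{definition}

\begin{proposition}\label{dense}
Regular pairs are dense.
\end{proposition}

For a residual set of metrics $g_N$, no closed geodesic has a nonzero periodic normal Jacobi field \cite{Anosov}, and no two disjoint nonempty open sets are isometric \cite[Proposition~1]{Sunada}. Fix such a metric. It has finitely many closed geodesics below any given length, and it has no nontrivial local isometries or local Killing fields. By theorem~\ref{structure}, $\Gamma$ is always a finite union of closed geodesics with $\lambda_1>0$. We vary $g=g_M$ and write $\Psi(v;g)$.

Let $\gamma$ be a simple closed geodesic, with Fermi coordinates $(s,y)$. Let $V_\gamma=\eta(y)\pd_s$ for $y>0$ and $V_\gamma=0$ elsewhere, where $\eta$ is a cutoff equal to $1$ near $0$. This field jumps across $\gamma$. Off $\gamma$, let $h_\gamma$ be the Lie derivative of $g_N$ along $V_\gamma$. It is $O(y^2)$ and extends to a Lipschitz tensor on $N$. Define the \emph{torque}
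\[
\ST(v;g)=\int_M\langle G_v,v^*h_\gamma\rangle_g\,\omega_g .
\]

If $u$ is a minimizer and $\gamma\subset\Gamma$, then $\ST(u;g)=0$. To see this, split $V_\gamma$ into a smooth field and a field supported in a collar that meets $\Gamma$ only in $\gamma$. Apply \eqref{EL} to the first and \eqref{free} to the second.

Let $\mathcal B_\gamma$ be the set of metrics $g$ that have a minimizer with zero torque. If $g_j\to g$, then minimizers $u_j$ for $g_j$ subconverge uniformly and weakly to a minimizer $u$ for $g$, and $\Psi(u_j;g)\to\Psi(u;g)$. By \eqref{expand}, $G_{u_j}\to G_u$ in $L^2$. Hence $\|du_j\|_4\to\|du\|_4$, and $u_j\to u$ in $W^{1,4}$. Thus $\mathcal B_\gamma$ is closed. By Baire's theorem, it suffices to show that $\mathcal B_\gamma$ has empty interior. We suppose the contrary.

\subsection{Choice of a Metric}
Choose a Hilbert space that is continuously and densely included in the space of smooth symmetric $2$-tensors on $M$. A continuous function on an open subset of a Hilbert space has a quadratic lower support at a dense set of points \cite[Theorem~1.3.1]{CLSW}. So there are an interior point $g$ of $\mathcal B_\gamma$ and a bounded linear functional $\ell$ such that, for small $k$ in the Hilbert space,
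\[
\min\Psi(\cdot\,;g+k)\ge\min\Psi(\cdot\,;g)+\ell(k)-C\|k\|^2 .
\]

From now on, $\Psi$, $\ST$, and the $L^2$ product $(\cdot,\cdot)$ refer to $g$ unless another metric is shown. The derivative of this product in the direction $k$ is $(A_k\cdot,\cdot)$, where
\[
A_kG=\tfrac12(\operatorname{tr}k)G-kG-Gk .
\]
Replacing $k$ by its multiples and optimizing, we find that each $v\in\Mon$ of nearly minimal energy satisfies
\begin{equation}\label{prox}
|(A_kG_v,G_v)-\ell(k)|\le C_k\big(\Psi(v)-\min\Psi\big)^{1/2}.
\end{equation}

The minimizer $u$ for $g$ is unique. Indeed, \eqref{prox} determines $2G_u^2-\frac12\|G_u\|^2I$, whose trace is $\|G_u\|^2$, and so it determines $G=G_u$. Two minimizers then differ by a local isometry off $Z$, and therefore agree there. On a component of the interior of $Z$, both map into one geodesic, and their differentials agree up to a constant sign. They agree to first order on the boundary of the component, so they coincide.

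\subsection{Linearized Strains and Quadratic Growth}
Let $L_*^2$ be the space of symmetric $L^2$ tensors $e$ with $e_{22}=0$ on $Z$. It contains $u^*h_\gamma$. The $11$, $12$, and $22$ entries of $A_kG$ are
\[
\tfrac12\si_1^2(k_{22}-3k_{11}),\qquad-(\si_1^2+\si_2^2)k_{12},\qquad\tfrac12\si_2^2(k_{11}-3k_{22}).
\]
Hence the tensors $A_kG$ form a dense subspace of $L_*^2$.

Fix the sign of $f_1$ on a neighborhood of $Z$ by orienting the leaves. Let $\SK$ be the set of $e\in L_*^2$ for which there is a section $\zeta$ of $u^*TN$ with the following properties.
\begin{itemize}
\item[(a)] Off $Z$, $\zeta\in W^{1,2}_{\rm loc}$ and $e_{ij}=\si_i\langle\na_{e_j}\zeta,f_i\rangle+\si_j\langle\na_{e_i}\zeta,f_j\rangle$.
\item[(b)] The function $a=\langle\zeta,f_1\rangle$ is in $W^{1,1}$ near $Z$. On $Z$, $e_{11}=2\si_1\pd_1a$ and $e_{12}=\si_1\pd_2a$.
\item[(c)] $\|e\|_2^2+\|\zeta\|_2^2+\int_{M\setminus Z}|\na\zeta|_G^2\le1$.
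\end{itemize}
Near $Z$, these conditions give
\begin{equation}\label{equi}
|\na a|\le C\big(|e|+1_{M\setminus Z}|\na\zeta|_G\big)+|\be||\zeta| .
\end{equation}
Since $\be$ is a fixed $L^2$ form, the gradients $\na a$ are equi-integrable. So (a)--(c) pass to weak limits, and $\SK$ is closed, bounded, convex, and symmetric.

\begin{lemma}\label{rigid}
If $e=\lambda\,u^*h_\gamma\in\SK$, then $\lambda=0$, $\zeta=0$ off $Z$, and $a=0$.
\end{lemma}

\begin{proof}
On $N\setminus(\Gamma\cup\gamma)$, the field $\zeta\circ u^{-1}-\lambda V_\gamma$ is a Killing field and so vanishes. If $\gamma\not\subset\Gamma$, then $\lambda=0$, because a $W^{1,2}$ field cannot jump across an arc.

If $\gamma\subset\Gamma$, consider the $W^{1,1}$ function $a/\langle\pd_s,f_1\rangle$ on the connected preimage of a thin collar of $\gamma$. It equals $\lambda$ where $y>0$ and $0$ where $y<0$. By (b), its gradient also vanishes almost everywhere on $u^{-1}(\gamma)$. So it is constant, and $\lambda=0$.

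In both cases $\zeta=0$ off $Z$ and $\na a=0$ near $Z$, so $a=0$.
\end{proof}

For $v\in\Mon$ and $\xi=v-u$, define
\[
\delta(v)^2=\int\|G_v-G\|^2+|d\xi|_G^2+|\xi|^2 .
\]

\begin{lemma}\label{growth}
Let $v_j\to u$ in $W^{1,4}$, with $v_j\in\Mon$ and $\delta_j=\delta(v_j)>0$.
\begin{itemize}
\item[(i)] A subsequence of the projections of $(G_{v_j}-G)/\delta_j$ onto $L^2_*$ converges weakly to an element of $\SK$.
\item[(ii)] $\liminf\,(\Psi(v_j)-\Psi(u))/\delta_j^2>0$.
\end{itemize}
Consequently, there is $c_0>0$ such that $\Psi(v)-\Psi(u)\ge c_0\delta(v)^2$ for all $v\in\Mon$ near $u$ in $W^{1,4}$.
\end{lemma}

\begin{proof}
(i) Pass to weak limits $e$ of these projections and $\zeta$ of $\xi_j/\delta_j$. The field $\zeta$ is tangent to $N$. We have
\[
(G_v-G)_{il}=\si_i\langle\pd_l\xi,f_i\rangle+\si_l\langle\pd_i\xi,f_l\rangle+\langle\pd_i\xi,\pd_l\xi\rangle .
\]
The last term is $o(\delta_j)$ in $L^1_{\rm loc}(M\setminus Z)$. For $i=1$, it is also $o(\delta_j)$ in $L^1$ near $Z$. As in \eqref{equi}, the functions $a_j=\langle\xi_j,f_1\rangle/\delta_j$ then have equi-integrable gradients. Since $\si_2$ and $\be$ vanish on $Z$, the limits satisfy (a)--(c).

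We note two further facts. By Rellich's theorem, $\xi_j/\delta_j\to\zeta$ in $L^2_{\rm loc}(M\setminus Z)$. By equi-integrability and the embedding $W^{1,1}\subset L^2$, also $a_j\to a$ in $L^2$ near $Z$.

(ii) Suppose that $\Psi(v_j)-\Psi(u)=o(\delta_j^2)$. Dividing \eqref{prox} by $\delta_j$ gives $(A_kG,e)=0$ for all $k$, so $e=0$. Let $\zeta_j$ be the tangential part of $\xi_j/\delta_j$. By lemma~\ref{rigid}, $\zeta_j\to0$ in $L^2_{\rm loc}(M\setminus Z)$, and $\langle\zeta_j,f_1\rangle\to0$ in $L^2$ near $Z$. On the other hand, \eqref{expand} gives $\|\zeta_j\|_2\ge c$.

The normal part of $\xi_j$ is $\frac12\delta_j^2A(\zeta_j,\zeta_j)+O(|\xi_j|^3)$. Insert this in \eqref{expand}, discard the first term, and use the Gauss equation. We get
\begin{equation}\label{second}
o(1)\ge\int|\na\zeta_j|_G^2-K_N\sum_i\si_i^4|f_i\wedge\zeta_j|^2=\int\big(|\na\zeta_j|_G^2-K_N\si_1^4|\zeta_j|^2\big)+o(1).
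\end{equation}

Choose a smooth field $V$ on $N$ that equals $(\psi_0'/\psi_0)\pd_s$ on each leaf, where $\psi_0$ is the first eigenfunction of that leaf. Test \eqref{EL} with $|\zeta_j|^2V$, and combine the result with
\[
\int\sum_i\si_i^2\big|\na_{e_i}\zeta_j-\si_i\langle V,f_i\rangle\zeta_j\big|^2\ge0 .
\]
This gives
\[
\int|\na\zeta_j|_G^2\ge-\int|\zeta_j|^2\sum_i\si_i^4\big(\langle\na_{f_i}V,f_i\rangle+\langle V,f_i\rangle^2\big).
\]
The sum is continuous on $M$, and on $Z$ it equals $\si_1^4\psi_0''/\psi_0=-\si_1^4(K_N+\lambda_1)$. The fields $\zeta_j$ concentrate on $Z$, and $\lambda_1>0$. So \eqref{second} forces $\|\zeta_j\|_2\to0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{dense}}
Because $h_\gamma$ is Lipschitz and $\ST(u)=0$, there is a constant $C_0$ such that
\[
|\ST(v)|\le|(G_v-G,v^*h_\gamma)|+|(G,v^*h_\gamma-u^*h_\gamma)|\le C_0\delta(v)
\]
for $v$ near $u$. Fix $0<\lambda<c_0/(3C_0)$. By lemma~\ref{rigid}, $\lambda u^*h_\gamma\notin\SK$. The separation theorem and the density of the tensors $A_kG$ provide $k$ with
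\[
(A_kG,u^*h_\gamma)=1,\qquad|(A_kG,e)|\le\lambda\quad\text{for all }e\in\SK .
\]

Let $\ep_j\downarrow0$. Since $g$ is interior to $\mathcal B_\gamma$, the metric $g+\ep_jk$ has a minimizer $v_j$ with zero torque. By the uniqueness of $u$, we have $v_j\to u$ in $W^{1,4}$. The inequality $\Psi(v_j;g+\ep_jk)\le\Psi(u;g+\ep_jk)$ and lemma~\ref{growth} give
\[
c_0\delta_j^2\le-2\ep_j(A_kG,G_{v_j}-G)+O(\ep_j\delta_j^2+\ep_j^2\delta_j)\le(2\lambda+o(1))\ep_j\delta_j .
\]
Thus $\delta_j\le3\lambda\ep_j/c_0$ for large $j$. But then
\[
0=\ST(v_j;g+\ep_jk)=\ST(v_j)+\ep_j+o(\ep_j)\ge\Big(1-\frac{3C_0\lambda}{c_0}-o(1)\Big)\ep_j>0 .
\]
This contradiction completes the proof. \qed

\section{Minimal Distortion Diffeomorphisms}

Consider smooth integrands $F(x,v,dv)$ that are polynomials of degree at most four in $dv$. We give them the $C^5$ topology of their coefficients on $M\times N$. Let $F_0=\|G_v\|^2$.

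\begin{proposition}\label{perturb}
If $(g_M,g_N)$ is regular and $F$ is close enough to $F_0$, then $\mathcal F=\int F$ attains its minimum on $\Mon$, and every minimizer is a smooth diffeomorphism.
\end{proposition}

\begin{proof}
We use a Lyapunov--Schmidt reduction. Fix a minimizer $u$ of $\Psi$, and write the maps uniformly close to it as $\exp_u\xi$. The integrand becomes a polynomial $f(x,\xi,q)$ of degree at most four in $q=\na\xi$. Its Taylor remainder
\[
f(x,\xi,q)-f(x,\xi,q_0)-f_q(x,\xi,q_0)(q-q_0)
\]
contains only terms of degrees two to four in $q-q_0$.

Take first $F=F_0$, $\xi=0$, and $q_0=0$. The remainder is then convex. Its quadratic part is positive definite because $du$ is invertible, and its quartic part is also positive definite. So it is at least $c(|q-q_0|^2+|q-q_0|^4)$. This bound persists under small changes of the coefficients. Expanding also in $\xi$, we find $c_1,C_1>0$ such that
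\begin{equation}\label{support}
\mathcal F(\xi)\ge\mathcal F(\xi_0)+D\mathcal F(\xi_0)(\xi-\xi_0)+\int c_1|\na(\xi-\xi_0)|^2-C_1|\xi-\xi_0|^2 .
\end{equation}
This holds when $F$ is near $F_0$, $\xi_0$ is small in $C^1$, and $\xi\in W^{1,4}$ is small in $C^0$. No bound on $\na\xi$ is needed.

Let $\pi$ be the $L^2$ projection onto the span of the first $n$ eigensections of $\na^*\na$. Take $n$ so large that the integral in \eqref{support} is coercive on $\ker\pi$. The second variation of $\Psi$ at $u$ is then strongly elliptic and coercive on $\ker\pi$. Apply the implicit function theorem in $C^{2,1/2}$. For $a$ in a small closed ball of the range of $\pi$ and $F$ near $F_0$, it gives a small section $\xi(a,F)$, continuous in $a$, with $\pi\xi(a,F)=a$ and $D\mathcal F(\xi(a,F))=0$ on $\ker\pi$.

By elliptic regularity, the corresponding maps are smooth diffeomorphisms. By \eqref{support}, every uniformly small $\xi$ satisfies
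\[
\mathcal F(\xi)\ge\mathcal F(\xi(\pi\xi,F)),
\]
with equality only if $\xi=\xi(\pi\xi,F)$.

The set of minimizers of $\Psi$ is compact in $C^0$, so finitely many of these uniform neighborhoods cover it. As $F\to F_0$, we have $|\mathcal F-\Psi|\le o(1)(1+\Psi)$. By compactness, if $F$ is close enough to $F_0$, every $v\in\Mon$ that nearly minimizes $\mathcal F$ lies in one of the neighborhoods. Hence the infimum of $\mathcal F$ equals its minimum over finitely many compact families of smooth diffeomorphisms, and every minimizer belongs to one of these families.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main}]
Let $\mathcal O$ be the set of regular pairs. It is dense by proposition~\ref{dense}. It is open by proposition~\ref{perturb}, since a small change of the metrics is a small change of $F_0$. By theorem~\ref{structure}, it contains every pair satisfying (ii) or (iii). For maps $M\to RN$, the integrand of $R^{-4}\Lambda$ is
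\[
\|G_v-R^{-2}g_M\|^2+\mu R^{-2}\|v^*\II_N-R^{-1}\II_M\|^2,
\]
and the integrand of $R^{-4}\Phi$ is its first term. Both tend to $F_0$ as $R\to\infty$, so proposition~\ref{perturb} applies.
\end{proof}

\begin{proof}[Proof of corollary~\ref{interior}]
Let $h\in\SD$ minimize $\Lambda$. Homotopic diffeomorphisms of closed surfaces are isotopic (see \cite{EE}), so $h$ is the end of a smooth isotopy of the inclusion of $M$. By a radial compression that fixes both surfaces, this isotopy can be placed in any open ball containing them. It extends to the flow of a smooth time-dependent field with compact support in that ball. This field is admissible, and minimizing, for every $P$ larger than its norm.
\end{proof}

\section{Discussion}

For curves, the known existence results depend only on the ratio of the lengths. For surfaces, a small target again prevents existence. At large scale, the only global feature that can interfere is a stable simple closed geodesic of the target.

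The degeneration allowed by theorem~\ref{structure} does occur for solutions of the equation. Map a flat cylinder to the cylinder $\cosh^2y\,ds^2+dy^2$ by $(x_1,x_2)\mapsto(x_1,\phi(x_2))$, where $\phi$ is odd and strictly increasing and $3(\phi')^4=\cosh^4\phi-1$. This map solves \eqref{EL} with $\ep=0$ near $x_2=0$, and its Jacobian vanishes exactly over the closed geodesic.

We have not decided whether $\Phi$ has minimizers for the nowhere dense set of pairs that are not regular. The threshold for $R$ comes from compactness and is not explicit. The methods are two-dimensional, and they do not address higher dimensions or the morphing energy of \cite{BCH}.

\appendix
\section{Compactness of the Approximating Maps}

\begin{lemma}\label{compact}
Let $U\subset M$ be open and connected, and let $\Delta\subset N$ be a small disc. For a sequence $\ep\to0$, let $v_\ep:U\to\Delta$ be smooth solutions of \eqref{EL} with positive Jacobians and bounded Dirichlet energies. Suppose that they converge uniformly to a nonconstant map $v$. Then they converge in $C^1_{\rm loc}(U)$. The limit has $\si_1>0$, is smooth where $t>0$, and satisfies proposition~\ref{regular}(iii) locally in $U$.
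\end{lemma}

\begin{proof}
All constants below are independent of $\ep$. Since $1\le\si p'/p\le3$, we have $t^3\le\tau\le t$. Put $x_i=\log\si_i$ and $y_i=\log p_i$. For $j=0,1$, put
\[
\fe_j=1+\si_1^2+|\na x_1|^2+t^{-j}\big(t(\pd_1x_2)^2+\tau(\pd_2x_2)^2\big).
\]
Solving \eqref{frames} gives
\begin{equation}\label{solved}
\begin{aligned}
(1-t\tau)\al_2&=t\tau\,\pd_1x_2-\pd_1y_1,&\quad(1-t\tau)\be_2&=t(\pd_1x_2-\pd_1y_1),\\
(1-t\tau)\al_1&=\pd_2x_1-t\tau\,\pd_2y_2,&(1-t\tau)\be_1&=\tau(\pd_2x_1-\pd_2y_2).
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{bounds}
\begin{gathered}
|\be-\al|+(1-t)|\al|+|\na t^2|\le C\sqrt{\fe_0},\\
|\na t|+(1-t)|\be|/t\le C\sqrt{\fe_1}.
\end{gathered}
\end{equation}

\emph{Step 1: two positive $2$-forms.} Define
\[
\ell=\log(\si_1p_1+\si_2p_2),\qquad\kappa=\frac{(1-t)(1-\tau)}{t+\tau},\qquad k_0=-\log(1+\kappa),
\]
so that $\ell+k_0=\log(\si_2p_1+\si_1p_2)$. Let $k_1=k_0-c_*(1/t-2)_+$, with $c_*>0$ small. We claim that
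\begin{equation}\label{positive}
Q_j:=d\ell\wedge(\be-\al)+dk_j\wedge\be\ge c\,(\fe_j-1-\si_1^2),\qquad j=0,1 .
\end{equation}

By \eqref{solved}, $(1-t^2\tau^2)Q_0$ is a sum of two expressions. With $X_i=\pd_1x_i$ and $Y_i=\pd_1y_i$, the first is
\begin{align*}
&[1-(1+\kappa)t^2]Y_1^2+t^2(1+\kappa-\tau^2)X_2^2\\
&+[1-(1+\kappa)t\tau]X_1Y_1+t\tau(1+\kappa-t\tau)X_2Y_2+\kappa t\tau(X_1X_2-Y_1Y_2).
\end{align*}
The second is obtained by using $\pd_2$ in place of $\pd_1$ and exchanging $X$ with $Y$ and $t$ with $\tau$. Note that
\[
(1+\kappa)\tau\le(1+\kappa)t\le1,\qquad1+\kappa-\tau\ge\frac{1-\tau}{t+\tau}.
\]
In each expression, the first two terms are therefore nonnegative, and the next two are at least
\[
T_1=(1-\tau)X_1Y_1\quad\text{and}\quad T_2=\frac{t\tau(1-\tau)}{t+\tau}X_2Y_2 .
\]
Since $Y_i$ is $X_i$ times a number in $[1,3]$, the last term has absolute value at most
\[
3\kappa t\tau\sqrt{X_1Y_1X_2Y_2}\le3(1-t)\sqrt{t/2}\,\sqrt{T_1T_2}\le\tfrac12(T_1+T_2).
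\]
The second term of the first expression is at least $\frac12t(1-\tau)X_2^2$. As $1-t^2\tau^2\le4(1-\tau)$, inequality~\eqref{positive} follows for $j=0$.

Where $t<1/2$, display~\eqref{solved} and Young's inequality give
\[
t^{-1}d\log t\wedge\be\ge\tfrac12\big((\pd_1x_2)^2+(\tau/t)(\pd_2x_2)^2\big)-C|\na x_1|^2 .
\]
This proves \eqref{positive} for $j=1$ if $c_*$ is small.

We also need these formulas across $\{t=1\}$. The function $\ell$ is smooth. Locally, $\be-\al=d\vartheta+O(1+\si_1)$, where $\vartheta$ is the smooth rotation angle of $dv_\ep$ in fixed orthonormal frames. The forms $k_j\be$ extend by zero to locally Lipschitz forms, because $k_j$ vanishes to second order at $t=1$. At almost every point of $\{t=1\}$, the traceless part of $G_{v_\ep}$ has zero derivative. There \eqref{frames} holds in any frame and gives $Q_j=(1+\si p'/p)|\na x_1|^2$. So \eqref{positive} holds almost everywhere.

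\emph{Step 2: $\fe_1$ is bounded in $L^1_{\rm loc}$.} We have $|k_j\be|\le C\sqrt{\fe_1}$ and $|k_j|J\le C\si_1^2$. Let $g$ be increasing, with $|g''|/g'$ sufficiently small, and put $\Theta=g(\ell)\,d\vartheta+g'(\ell)k_1\be$. By \eqref{positive},
\[
d\Theta\ge g'(\ell)\big(c\,\fe_1-C(1+\si_1^2)\big).
\]
For a cutoff $\eta$, Stokes' theorem and Young's inequality give
\begin{equation}\label{moser}
\int\eta^2g'\fe_1\le C\int\eta^2g'(1+\si_1^2)+C\int|\na\eta|^2(g'+g^2/g').
\end{equation}

As in Moser's logarithmic estimate, first take $g=\nu\ell+\sqrt{1+\nu^2\ell^2}$, with $\nu>0$ small. Then $c/(1+\ell^2)\le g'\le C$ and $g^2/g'\le C(1+\si_1^2)$. So $\na\operatorname{arsinh}\ell$ is bounded in $L^2_{\rm loc}$. Since $v$ is nonconstant, $c\le\si_1\le C$ on a subset of a fixed compact disc whose measure is bounded below. The inequalities of Poincar\'e and Trudinger now bound $\ell$ in $L^2_{\rm loc}(U)$.

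Next take $g=\ell$ in \eqref{moser}. This bounds $\fe_1$ in $L^1_{\rm loc}$. Hence $x_1$ is bounded in $W^{1,2}_{\rm loc}$, and $\si_1$ is bounded in $L^4_{\rm loc}$ by Trudinger's inequality.

\emph{Step 3: decay.} Let $D_s$ be the disc of radius $e^{-s}$ about a point in a compact subset of $U$, with $s$ large. Put $I_j(s)=\int_{D_s}\fe_j$ and $L(s)=\oint_{\pd D_s}\sqrt{\fe_1}$. Then $L^2\le-CI_1'$. Apply Stokes' theorem to $\ell\,d\vartheta+k_j\be$, and use $|\oint\ell\,d\vartheta|\le CL^2$. We get
\begin{equation}\label{circle}
I_j(s)\le C\Big(L(s)^2+e^{-s}+\Big|\oint_{\pd D_s}k_j\be\Big|\Big).
\end{equation}
There is $s'\in[s,2s]$ with $L(s')^2\le CI_1(s)/s$. Since $|\oint k_1\be|\le CL$, it follows that $2sI_1(2s)\le C\sqrt{sI_1(s)}+C$. Hence $sI_1(s)\le C$ and $L(s')\le C/s$.

On $\pd D_{s'}$, the oscillation of $t$ is at most $C/s$. Also $|k_0|\le C(1-t)^2\log(2/t)$ and $|\na k_0|\le C\sqrt{\fe_1}/t$. There are two cases.

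If $\min(t,1-t)\le s^{-1/2}$ somewhere on this circle, then $|k_0\be|\le Cs^{-1/4}\sqrt{\fe_1}$ on all of it. So $|\oint k_0\be|\le Cs^{-5/4}$.

Otherwise, \eqref{bounds} gives $\oint|\be|\le Cs^{-1/2}$ and $(\operatorname{osc}k_0)\oint|\be|\le Cs^{-3/2}$. Modulo $\pi$, the integral $\oint\be$ equals $-\int_{D_{s'}}K_NJ=O(e^{-s})$. Both numbers are small, so they are equal. Again $|\oint k_0\be|\le Cs^{-5/4}$.

In both cases \eqref{circle} gives $I_0(2s)\le Cs^{-5/4}$.

\emph{Step 4: conclusion.} By \eqref{bounds}, the gradients of $x_1$, $\vartheta$, and $G_{v_\ep}/\si_1^2$ are at most $C\sqrt{\fe_0}$. The means of each of these quantities over $D_s$ and $D_{2s}$ therefore differ by at most $C\sqrt{sI_0(s)}\le Cs^{-1/8}$. This bound is summable as $s$ doubles, so the three quantities are locally equicontinuous. Thus $\si_1$ is locally bounded above and away from zero, and $dv_\ep\to dv$ locally uniformly.

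Where the limit has $t>0$, the systems are uniformly elliptic with equicontinuous coefficients. The $W^{2,r}$ and Schauder estimates give smooth convergence there. The integrability assertions follow from step~2, display~\eqref{bounds}, and lower semicontinuity. Finally, $|\be|\le Ct\sqrt{\fe_1}$ where $t\le1/2$, and $t\to0$ locally uniformly on the zero set of the limiting Jacobian. So the limiting form $\be$ vanishes almost everywhere on that set.
\end{proof}

\end{document}
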